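# Vertical Federated Learning with Missing Features at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

LASER-VFL trains predictors for all subsets of $K$ feature blocks from incomplete samples. Its main theorem states an $\mathcal O(1/\sqrt T)$ rate whose variance term appears to be linear in $K$. We show that the worst-case cost is exponential. When each block is observed independently with probability $1/2$, the method needs $e^{\Omega(K)}$ samples on a scalar problem with unit constants, whatever its stepsizes and running time. We give a task-sampling rule for the same objective that finds an $\epsilon$-stationary point with $\mathcal O(\Delta L\sigma^2\epsilon^{-4})$ single-task gradients, for every $K$ and every law of the missingness pattern. Here $\sigma$ measures the noise of one task. The number of fresh samples is larger by a factor $\kappa$, which we characterize through a load-balancing problem. This factor equals one for independently missing blocks and can be exponential under positive dependence. For every law, we prove that both counts are optimal among single-pass methods, up to a universal constant in the accuracy. Under mean-square smoothness, we obtain the corresponding optimal $\epsilon^{-3}$ bounds. The factor $\kappa$ remains necessary even if all observed data are pooled and reused.

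## 1 Introduction

Vertical federated learning (VFL) lets $K$ clients train a joint model when each holds a different block of features of the same samples. Typically, some blocks of a sample are unavailable. We call the set of observed blocks its *mask*, and we call prediction from a given subset of blocks a *task*.

Valdeira, Wang and Chi (2025) introduced LASER-VFL, which shares parameters among all tasks and samples a few of them at each step. Their Theorem 1 states that

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\le \frac{2\Delta}{\eta T}+\eta L(\sigma_b^2+K\sigma_s^2). \tag{1}
$$

Here $\mathcal L$ is the training loss averaged over masks, $\Delta$ is its initial gap, and $L$ is a smoothness constant. The constants $\sigma_b^2$ and $\sigma_s^2$ are assumed bounds on the variances of batch sampling and task sampling.

**The hidden cost of incomplete samples.** LASER-VFL weights a sample with mask $M$ in proportion to about $2^{|M|}$. If blocks are observed independently with probability $1/2$, the normalized weight has second moment $(10/9)^K$. This factor is absorbed into the assumed variance in (1). Each step is therefore cheap, but exponentially many steps may be needed.

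**Masks that are drawn once.** The proof of (1) replaces the expected observed loss at $\theta^t$ by $\mathcal L(\theta^t)$, although $\theta^t$ depends on the masks. The bound is correct if masks are redrawn at each step and $\sigma_b^2$ includes their variance. For masks drawn once, it is false (Theorem 5).

These observations lead us to ask:

> *What is the best possible convergence rate for this objective, as a function of the number of clients and the law of the masks?*

**Our contributions.**

- We replace (1) by a bound in which the noise $\sigma^2$ of a single task takes the place of $\sigma_b^2+K\sigma_s^2$ (Theorem 1). It also covers masks drawn once, with an explicit additional term.
- For independently missing blocks, our sample and gradient counts do not depend on $K$. LASER-VFL needs $e^{\Omega(K)}$ samples under the same assumptions (Theorem 5).
- For every mask law, we identify the factor by which missingness increases the number of samples. We prove matching single-pass lower bounds, with and without mean-square smoothness (Theorems 3 and 4).

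**Related work.** The closest later analysis is that of X-VFL (Yao et al., 2025), which gives SGD and variance-reduced rates for a different missing-feature objective. It also assumes a variance bound on its own estimator, so the dependence on $K$ and on the masks is left unquantified. Berrett (2024) studies efficient estimation from incomplete data, and Long et al. (2026) study coefficient estimation from vertically distributed data with missing blocks. Choudhury et al. (2026) prove lower bounds for logistic regression using hypotheses that small masks cannot distinguish, an idea related to our Theorem 4(c).

Zhou et al. (2023) delete additional features to imitate a domain with higher independent missingness rates. Our rule reduces to such a deletion for independent masks. The balancing condition behind the general rule is due to Hajek (1990), and the case $\kappa_0=1$ below is the coupling theorem of Strassen (1965). We also use weight truncation (Ionides, 2008), rejection control (Liu et al., 1998), and the descent analyses of Ghadimi and Lan (2013) and Fang et al. (2018).

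Our lower bounds adapt the chains of Carmon et al. (2020) and Arjevani et al. (2023), which settle the single-pass problem for complete data, and the secret sharing of Ito et al. (1987). To our knowledge, the optimal dependence on an arbitrary mask law was not previously known.

## 2 Definitions and Preliminaries

A sample is $z=(x_1,\dots,x_K,y)$. Its mask $M\subseteq[K]$ has law $P$ and is independent of $z$. In the *split networks* of Valdeira et al., client $k$ has a representation model $f_k$ and a fusion model $g_k$. Its loss on a task $I\ni k$ is

$$
\ell_{kI}(\theta;z)=\ell\Big(g_k\Big(\tfrac1{|I|}\sum_{i\in I}f_i(x_i;\theta_{f_i});\,\theta_{g_k}\Big),\,y\Big).
$$

Write $\ell_I$ for $\ell_{kI}$ with $k$ drawn uniformly from $I$, and set $\ell_\varnothing=0$. Expectations include this draw. Their objective is $\mathcal L=\mathbb E\sum_{I\subseteq M}\ell_I=ZF$, where

$$
F(\theta)=\sum_I\nu(I)\,\mathbb E\,\ell_I(\theta;z),\qquad \nu(I)=\frac{P(M\supseteq I)}{Z},\qquad Z=\mathbb E\,2^{|M|}. \tag{2}
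$$

Thus $\nu$ is a probability law on tasks. We work with $F$, since rescaling the objective preserves the form of (1).

Our upper bounds do not use the architecture. An *instance* consists of a law of $z$ and any differentiable losses $\ell_I$ that depend on $z$ only through $(x_I,y)$. Theorems 1–4 also hold for any task law $\nu$ supported on sets with $P(M\supseteq I)>0$, such as a different mask law at inference time.

We consider two sampling models.

- In the **fresh model**, the pairs $(z,M)$ are i.i.d. This covers one pass over a population sample, as well as a finite dataset whose masks are redrawn.
- In the **fixed model**, $z$ is uniform on a given dataset $z_1,\dots,z_N$, whose masks are drawn independently and only once. This is the literal setting of Valdeira et al.

A function $h$ on subsets of $[K]$ is *increasing* if $h(I)\le h(I')$ whenever $I\subseteq I'$.

## 3 Our method

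**Key idea.** Task $I$ can be trained on any sample whose mask contains it. We are therefore free to divide its weight $\nu(I)$ among these masks. We choose the division that loads the samples most evenly, and we skip lightly loaded samples at random.

### 3.1 Balancing tasks across masks

A *plan* is an array $\gamma(M,I)\ge0$, supported on pairs with $I\subseteq M$ and $P(M)>0$, such that $\sum_M\gamma(M,I)=\nu(I)$. Its *load* is

$$
w(M)=\frac{1}{P(M)}\sum_I\gamma(M,I),\qquad\text{so that}\quad \mathbb E_Pw=1.
$$

LASER-VFL corresponds to $\gamma(M,I)=P(M)/Z$ for $I\subseteq M$, whose load has second moment $\kappa_{\rm L}=\mathbb E\,4^{|M|}/Z^2$. We instead fix a plan that minimizes $\mathbb E_Pw^2$, and we denote the minimum by $\kappa_0$.

At a finite accuracy, a small amount of task mass can be ignored. For $\delta\in(0,1]$, define

$$
\kappa_\delta=\max\left\{\frac{(\mathbb E_\nu h)^2}{\mathbb E_Ph^2}\;:\;h\text{ increasing},\ 0\le h\le1,\ \mathbb E_\nu h\ge\delta\right\}. \tag{3}
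$$

This quantity is at least one and is nonincreasing in $\delta$.

**Lemma 1 (Balanced loads).** *We have $\kappa_\delta\le\kappa_0\le\kappa_{\rm L}$, the last inequality being for the task law (2). Moreover, $\kappa_\delta=\kappa_0$ for all small $\delta$. For every $\delta\in[0,1]$, there is $\lambda\in(0,\infty]$ such that $\bar w=\min\{w,\lambda\}$ satisfies*

$$
\mathbb E_P(w-\bar w)\le\delta,\qquad \mathbb E_P\bar w^2\le\kappa_\delta .
$$

The next result evaluates these constants. A law $P$ is *strongly Rayleigh* if $\sum_MP(M)\prod_{k\in M}t_k\ne0$ whenever all $t_k$ have positive imaginary part. Independent masks, uniform masks of a given size, and determinantal masks are examples.

**Proposition 1 (The cost of dependence).** *Let $\nu$ be given by (2).*

*(a) If block $k$ is observed independently with probability $p_k$, then $\kappa_0=1$ and $\kappa_{\rm L}=\prod_k\frac{1+3p_k}{(1+p_k)^2}$. An optimal plan keeps each $k\in M$ independently with probability $1/(1+p_k)$.*

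*(b) If $P$ is strongly Rayleigh, then $\kappa_0=1$. For a mixture of such laws with weights at least $\alpha$, we have $\kappa_0\le1/\alpha$.*

*(c) Suppose that block 1 is always observed and the others form $s$ pairs. Independently, each pair is observed with probability $1/3$ and is otherwise entirely missing. Then $\kappa_\delta\ge e^{s/18}/4$ for $\delta\le1/2$.*

### 3.2 Training with balanced task sampling

> **Algorithm 1.** Input: $\theta^0$, stepsize $\eta$, tolerance $\delta$, number of draws $n$. Set $\omega=\bar w/\kappa_\delta$.
>
> For $t=0,\dots,n-1$:
>
> 1. Draw a sample and read its mask $M$. In the fixed model, draw its index uniformly from $[N]$. If that index was drawn before, set $v^t=0$ and go to step 3.
> 2. With probability $\min\{1,\omega(M)\}$, run a *round*: draw $I$ with probability proportional to $\gamma(M,I)$ and set $v^t=\max\{1,\omega(M)\}\nabla\ell_I(\theta^t;z)$. Otherwise set $v^t=0$.
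> 3. Set $\theta^{t+1}=\theta^t-\eta v^t$.

Masks are available from entity alignment, so a skipped sample needs no exchange of representations. A round evaluates one fusion model once, compared with $|M|^2$ evaluations per sample in LASER-VFL. The expected number of rounds is at most

$$
T:=n/\kappa_\delta .
$$

**Implementation.** For independent masks, we can take $\delta=0$ and $\omega=1$. Each client then only tosses a local coin, and it need not know $p_k$ (Appendix A). For general $P$, the plan solves a convex quadratic program with at most $3^K$ variables. Theorem 1 also holds for any other plan, with $\delta=0$ and $\mathbb E_Pw^2$ in place of $\kappa_0$. The bound on rounds therefore does not require solving this program.

## 4 Convergence guarantees

We use two assumptions.

**Assumption 1 (Smoothness and finite gap).** $\nabla F$ is $L$-Lipschitz, and $F(\theta^0)-F^\star\le\Delta$, where $F^\star=\inf F$.

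**Assumption 2 (Per-task noise).** Gradient and expectation commute for each $\ell_I$. There are $\sigma>0$ and $\beta\ge1$ such that, for all $I$ and $\theta$,

$$
\mathbb E\|\nabla\ell_I(\theta;z)\|^2\le G(\theta)^2:=\sigma^2+\beta\|\nabla F(\theta)\|^2 .
$$

Assumption 2 holds if the task gradients are bounded, or if their mean-square distance from $\nabla F$ is bounded. It replaces the variance assumption behind (1), which concerns one particular estimator and so cannot be used to compare sampling rules.

Let $\mathbb E_t$ condition on everything drawn before step $t$. Set $b=\delta$ in the fresh model and $b=\delta+\sqrt{n/N}$ in the fixed model.

**Lemma 2 (Moments of the update vector).** *Under Assumption 2,*

$$
\|\kappa_\delta\mathbb E_tv^t-\nabla F(\theta^t)\|\le b\,G(\theta^t),\qquad \mathbb E_t\|v^t\|^2\le 2G(\theta^t)^2/\kappa_\delta .
$$

**Theorem 1 (Main result).** *Let Assumptions 1 and 2 hold, and suppose that $\beta b^2\le1/4$ and $0<\eta\le1/(8\beta L)$. For every $K$ and $P$, and in both sampling models, Algorithm 1 satisfies*

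$$
\frac1n\sum_{t<n}\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{4\Delta}{\eta T}+4\eta L\sigma^2+2b^2\sigma^2. \tag{4}
$$

In the fresh model with $\delta=0$, tuning $\eta$ gives the rate $\mathcal O(\beta\Delta L/T+\sigma\sqrt{\Delta L/T})$. Neither $K$ nor $P$ appears in it.

To save samples at an accuracy $\epsilon\le\sigma/(2\beta)$, take $\delta=\epsilon/(4\sigma)$ and $\eta=\epsilon^2/(16L\sigma^2)$. A uniformly chosen iterate $\hat\theta$ then satisfies $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$ as soon as

$$
T\ge\frac{256\,\Delta L\sigma^2}{\epsilon^4},\qquad\text{that is,}\qquad n\ge\kappa_{\epsilon/(4\sigma)}\,\frac{256\,\Delta L\sigma^2}{\epsilon^4}. \tag{5}
$$

The same conclusion holds in the fixed model if $N\ge16n\sigma^2/\epsilon^2$. For independent masks, none of these requirements depends on $K$.

The improvement carries over to the linear convergence result of Valdeira et al.

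**Assumption 3 (PL inequality).** For some $\mu\in(0,L]$, we have $\|\nabla F\|^2\ge2\mu(F-F^\star)$ everywhere.

**Theorem 2 (Linear convergence).** *Under Assumption 3 and the conditions of Theorem 1,*

$$
\mathbb EF(\theta^n)-F^\star\le e^{-\mu\eta T/2}\Delta+(2\eta L+b^2)\sigma^2/\mu .
$$

Smoothness of the individual tasks also improves the exponent.

**Assumption 4 (Mean-square smoothness).** For all $I,\theta,\theta'$, we have $\mathbb E\|\nabla\ell_I(\theta;z)-\nabla\ell_I(\theta';z)\|^2\le L^2\|\theta-\theta'\|^2$.

**Theorem 3 (Variance reduction).** *Let Assumptions 1, 2 and 4 hold in the fresh model, and let $\epsilon\le\sigma/(2\beta)$. Put*

$$
E=\frac{\Delta L\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}.
$$

*A variance-reduced form of Algorithm 1 achieves $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$ with $\mathcal O(\kappa_{\epsilon/(4\sigma)}E)$ samples and $\mathcal O(E)$ expected gradient evaluations.*

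All proofs are in Appendix B.

## 5 Lower bounds

**Optimality for every mask law.** A *single-pass method* sees the masks of $n$ fresh samples. It visits the samples in an adaptive order, each at most once. At a visit, it submits a batch of at most $Q$ points and receives the values and gradients of **all** available task losses at those points. The number $Q$ is arbitrary but independent of the dimension. This class includes our algorithms and LASER-VFL with any batch size, in the fresh model.

A method has *accuracy $\epsilon$* on a class if $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon^2$ for every instance in that class, in every dimension.

**Theorem 4 (Matching lower bounds).** *There are universal constants $c,C>0$ with the following property. Fix any $K$, $P$ and $\nu$. Let $\beta\ge18$, $\epsilon\le c\min\{\sigma,\sqrt{\Delta L}\}$ and $\delta=C\epsilon/\sigma$.*

*(a) Under Assumptions 1 and 2, a single-pass method of accuracy $\epsilon$ needs $n\ge c\kappa_\delta\Delta L\sigma^2/\epsilon^4$. On some instance, it makes at least $c\Delta L\sigma^2/\epsilon^4$ visits in expectation.*

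*(b) If Assumption 4 is added, it needs $c\kappa_\delta E$ samples and $cE$ expected visits.*

*(c) Any estimator of accuracy $\epsilon$, even one with unrestricted access to all observed features, needs $n\ge c\kappa_\delta\sigma^2/\epsilon^2$. This already holds for scalar quadratics satisfying Assumptions 1–4 with $\mu=L/3$. In the fixed model, the same bound holds for $N$, provided that $N\ge\sigma^2/\epsilon^2$.*

*The hard instances can be taken to be split networks whenever*

$$
\nu(I\cup\{1\})\ge\nu(I)/2\quad\text{for all }I. \tag{6}
$$

For the task law (2), condition (6) holds if block 1 is always observed. It also holds if block 1 is observed with probability at least $1/2$, independently of the rest. The law of the other blocks is unrestricted.

Suppose that some single-pass method has accuracy $\epsilon$ with $n$ samples. By (5), part (a) and the monotonicity of $\kappa_\delta$, Algorithm 1 then has accuracy $C'\epsilon$ with $n$ samples, for a universal $C'$, whenever $C'\epsilon\le\sigma/(2\beta)$. Part (c) shows that imputation and data reuse cannot remove the factor $\kappa_\delta$. In particular, exponentially many samples are unavoidable for the law in Proposition 1(c).

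**Comparison with LASER-VFL.** For independent masks, the exponential cost is avoidable, but LASER-VFL still incurs it.

**Theorem 5 (Exponential separation).** *Let blocks be observed independently with probability $1/2$, and let $K$ be sufficiently large. There is a split network with one parameter that satisfies Assumptions 1, 2 and 4 with $\Delta=L=\sigma=\beta=1$ and has the following property. In either sampling model, if at most $e^{K/25}$ masks are drawn, then with probability at least $1-e^{-K/200}$ every iterate of LASER-VFL satisfies $|F'(\theta^t)|\ge1/8$. This holds for all positive stepsizes, batch sizes and numbers of iterations.*

On this instance, Algorithm 1 reaches any fixed accuracy with a number of samples independent of $K$. The instance also meets the hypotheses of Valdeira et al. With $\eta\asymp T^{-1/2}$, the right side of (1) tends to zero, so (1) fails in the fixed model.

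## 6 Conclusions

Balancing tasks across masks gives the optimal single-pass rate for the LASER-VFL objective under every mask law. The gain is a worst-case one and matters most when there are many clients. For example, $(10/9)^K$ is about $2.3$ at $K=8$ and exceeds $37{,}000$ at $K=100$. We have not run experiments.

Two questions remain open here. In the fixed model, our upper and lower bounds on $N$ both scale with $\kappa_\delta$, but they differ in the power of $\epsilon$. We also do not give an efficient way to compute the optimal plan for a general correlated law.

## A Additional discussions

### A.1 Independent masks with unknown probabilities

Client $k$ can generate its coin exactly by the two-coin procedure of Gonçalves et al. (2017). It tosses a fair coin and keeps its block on heads. On tails, it reads its own availability bit on a new held-out sample. It drops its block if that bit says "observed", and otherwise starts again.

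The probability $r$ of keeping the block solves $r=\frac12+\frac12(1-p_k)r$, so $r=1/(1+p_k)$. The procedure reads at most one bit in expectation. Different clients use independent bits, so the resulting plan is the one in Proposition 1(a).

### A.2 Some knowledge of a correlated law is necessary

Let $P$ observe block 1 always and the other blocks independently with probability $1/2$. Let $P'$ replace this mask by $[K]$ with probability $\tau=(3/4)^{K-1}$. Since $\tau2^K=Z$, its task law is $\nu'=((1-\tau)\nu+\mathrm{Unif})/(2-\tau)$. Both $\nu$ and the uniform law are stochastically dominated by $P$, and $P'\ge(1-\tau)P$. Hence both problems have $\kappa_0\le1/(1-\tau)$ by Lemma 1.

Take $\ell_I=\mathbf 1\{1\in I\}(\theta-\mathbf 1\{|I|>5K/12\})^2$. The objective has derivative $\theta-\theta^*$, where $\theta^*\to0$ under $P$ and $\theta^*\to1/2$ under $P'$ as $K\to\infty$. With at most $1/(2\tau)$ samples, the two mask sequences can be coupled to agree with probability at least $1/2$. A method that is not told the law therefore has expected squared gradient at least $1/32-o(1)$ on one of the two problems.

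## B Proofs

### B.1 Proof of Lemma 1

For increasing $h\ge0$,

$$
\mathbb E_\nu h=\sum_{M,I}\gamma(M,I)h(I)\le\mathbb E_P[wh]\le(\kappa_0\mathbb E_Ph^2)^{1/2}.
$$

Thus $\kappa_\delta\le\kappa_0$, and $\kappa_0\le\kappa_{\rm L}$ holds by minimality. For $\delta=0$, take $\lambda=\infty$.

Let $\delta>0$. Define $\phi(I)=\min\{w(M):M\supseteq I,\ P(M)>0\}$, with $\min\varnothing=\infty$. This function is increasing, and $\phi\le w$ on the support of $P$.

If $\gamma(M,I)>0$, then $w(M)=\phi(I)$. Otherwise we could move mass from $(M,I)$ to a pair $(M',I)$ with $w(M')<w(M)$. This would change $\mathbb E_Pw^2$ at the rate $2(w(M')-w(M))<0$, contradicting optimality.

For $h=\min\{1,\phi/\lambda\}$, it follows that

$$
\mathbb E_\nu h=\mathbb E_P[w\min\{1,w/\lambda\}].
$$

The right side is continuous in $\lambda$, equals one for small $\lambda$, and equals $\kappa_0/\lambda$ for $\lambda\ge\max w$. Choose $\lambda$ so that it equals $\delta$. Then $\mathbb E_P(w-\bar w)\le\mathbb E_P[w\mathbf 1\{w>\lambda\}]\le\delta$.

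We also have $\mathbb E_\nu h\ge\mathbb E_P\bar w^2/\lambda$ and $\mathbb E_Ph^2\le\mathbb E_P\bar w^2/\lambda^2$. Using this $h$ in (3) gives $\kappa_\delta\ge\mathbb E_P\bar w^2$. For small $\delta$ we have $\bar w=w$, so $\kappa_\delta=\kappa_0$. ∎

### B.2 Proof of Proposition 1

**(a)** Here $\nu(I)=\prod_{k\in I}p_k/\prod_k(1+p_k)$. Under $\nu$, block $k$ is therefore included independently with probability $p_k/(1+p_k)$. The stated rule produces this law with $w\equiv1$, which is optimal because $\mathbb E_Pw=1$. Finally, $\mathbb E\,4^{|M|}=\prod_k(1+3p_k)$.

**(b)** We use the following theorem of Borcea et al. (2009). Under a strongly Rayleigh law, increasing functions of disjoint sets of coordinates have nonpositive covariance.

For $s\in[0,1]$, let $P_s$ be proportional to $\pi_s(I)=\sum_{M\supseteq I}P(M)s^{|M|-|I|}$. Then $P_0=P$ and $P_1=\nu$. The generating polynomial of $\pi_s$ is $\sum_MP(M)\prod_{k\in M}(t_k+s)$, so $P_s$ is strongly Rayleigh. Since $\frac{d}{ds}\pi_s(I)=\sum_{k\notin I}\pi_s(I\cup\{k\})$, every increasing $h$ satisfies

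$$
\begin{aligned}
\frac d{ds}\mathbb E_{P_s}h&=\sum_k\Big(\mathbb E_{P_s}[\mathbf 1\{k\in I\}h(I\setminus\{k\})]-P_s(k\in I)\,\mathbb E_{P_s}h\Big)\\
&\le\sum_k\operatorname{Cov}_{P_s}\big(\mathbf 1\{k\in I\},\,h(I\setminus\{k\})\big)\le0 .
\end{aligned}
$$

Hence $\mathbb E_\nu h\le\mathbb E_Ph$, and Lemma 1 gives $\kappa_0=1$.

If $P$ is a mixture of strongly Rayleigh laws $P^{(j)}$, then $\nu$ is a mixture of their task laws. For increasing $h\ge0$, we get $\mathbb E_\nu h\le\max_j\mathbb E_{P^{(j)}}h\le(\mathbb E_Ph^2/\alpha)^{1/2}$.

**(c)** Under $\nu$, a task meets each pair independently with probability $1/2$. Let $h$ indicate that at least $s/2$ pairs are met. Then $\mathbb E_\nu h\ge1/2$, while Hoeffding's inequality gives $\mathbb E_Ph^2\le e^{-s/18}$. ∎

### B.3 Proof of Lemma 2

Let $\bar\nu(I)=\sum_{M:w(M)>0}\gamma(M,I)\bar w(M)/w(M)$. Then $\bar\nu\le\nu$, and $\sum_I(\nu(I)-\bar\nu(I))=\mathbb E_P(w-\bar w)\le\delta$.

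In the fresh model, the identity $\min\{1,\omega\}\max\{1,\omega\}=\omega$ gives

$$
\kappa_\delta\mathbb E_tv^t=\sum_I\bar\nu(I)\,\mathbb E_t\nabla\ell_I(\theta^t;z).
$$

Each expectation on the right has norm at most $G(\theta^t)$, which proves the bias bound. For the second moment,

$$
\mathbb E_t\|v^t\|^2\le G(\theta^t)^2\,\mathbb E_P\max\{\omega,\omega^2\}\le G(\theta^t)^2\,\mathbb E_P[\omega+\omega^2]\le2G(\theta^t)^2/\kappa_\delta .
$$

In the fixed model, the mask of a new index is independent of the past. The same calculations apply with $\nabla\ell_I$ multiplied by the indicator that the index is new. This cannot increase the second moment. An old index is drawn with probability at most $n/N$, so by Cauchy–Schwarz each mean changes by at most $\sqrt{n/N}\,G(\theta^t)$. ∎

### B.4 Proofs of Theorems 1 and 2

We use smoothness, Lemma 2, and the inequality $\langle a,a+e\rangle\ge\frac12\|a\|^2-\frac12\|e\|^2$. They give

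$$
\mathbb E_tF(\theta^{t+1})\le F(\theta^t)-\frac{\eta}{\kappa_\delta}\left[\frac12\|\nabla F(\theta^t)\|^2-\Big(\frac{b^2}2+\eta L\Big)G(\theta^t)^2\right].
$$

By hypothesis, $\beta(b^2/2+\eta L)\le1/4$. Therefore

$$
\mathbb EF(\theta^{t+1})\le\mathbb EF(\theta^t)-\frac{\eta}{4\kappa_\delta}\mathbb E\|\nabla F(\theta^t)\|^2+\frac{\eta\sigma^2}{\kappa_\delta}\Big(\frac{b^2}2+\eta L\Big). \tag{7}
$$

Summing over $t<n$ and using $n=\kappa_\delta T$ proves (4).

Under Assumption 3, inequality (7) contracts the expected gap by the factor $1-\mu\eta/(2\kappa_\delta)\in(0,1)$, up to its last term. Summing the resulting geometric series proves Theorem 2. ∎

### B.5 Proof of Theorem 3

Take $\delta=\epsilon/(4\sigma)$. Let $\hat v(\theta)$ be $\kappa_\delta$ times the update vector of Algorithm 1 evaluated at $\theta$, and let $\bar v(\theta)$ be its mean. The calculation in B.3 gives

$$
\|\bar v-\nabla F\|\le\delta G,\qquad\mathbb E\|\hat v\|^2\le2\kappa_\delta G^2,\qquad\mathbb E\|\hat v(\theta)-\hat v(\theta')\|^2\le2\kappa_\delta L^2\|\theta-\theta'\|^2,
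$$

where the difference uses the same random draws at both points.

Put $H=\lceil1/\delta\rceil$ and $S=\lceil16\Delta L/\epsilon^2\rceil$. For $t<S$, set $\theta^{t+1}=\theta^t-V^t/(2L)$, where $V^t$ is the recursive estimator of Fang et al. (2018):

- If $H$ divides $t$, then $V^t$ is the mean of $\lceil2\kappa_\delta H^2\rceil$ independent copies of $\hat v(\theta^t)$.
- Otherwise, $V^t-V^{t-1}$ is the mean of $\lceil2\kappa_\delta H\rceil$ independent copies of $\hat v(\theta^t)-\hat v(\theta^{t-1})$.

Let $s$ be the largest multiple of $H$ not exceeding $t$. Orthogonality of martingale increments yields

$$
\mathbb E\|V^t-\bar v(\theta^t)\|^2\le\frac{\mathbb EG(\theta^s)^2}{H^2}+\frac1{4H}\sum_{j=s}^{t-1}\mathbb E\|V^j\|^2 .
$$

Smoothness gives

$$
4L\big(F(\theta^{t+1})-F(\theta^t)\big)\le-\|\nabla F(\theta^t)\|^2-\tfrac12\|V^t\|^2+2\|V^t-\bar v(\theta^t)\|^2+2\delta^2G(\theta^t)^2 .
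$$

Sum over $t$ and write $A=\sum_{t<S}\mathbb E\|\nabla F(\theta^t)\|^2$. The terms in $\|V^t\|^2$ contribute at most zero, so

$$
A\le4L\Delta+4S\delta^2\sigma^2+4\beta\delta A .
$$

Since $4\beta\delta\le1/2$, we obtain $A\le8L\Delta+S\epsilon^2/2\le S\epsilon^2$. We output a uniformly chosen iterate. The number of samples is $\mathcal O(\kappa_\delta(H^2+SH))=\mathcal O(\kappa_\delta E)$, and each is evaluated with probability at most $1/\kappa_\delta$. ∎

### B.6 Proof of Theorem 4

Throughout, $\theta^0=0$. We take $C=96C_0$, where $C_0\ge1$ is the universal constant of Step 2. We take $c$ small enough that $\delta\le1$.

**Step 1: making informative samples rare.** Let $e(I)=\mathbf 1\{1\in I\}$ if (6) holds, and let $e\equiv1$ otherwise. For every increasing $h_0\ge0$, we have $\mathbb E_\nu[eh_0]\ge\frac13\mathbb E_\nu h_0$. Under (6), this follows by pairing each $I\not\ni1$ with $I\cup\{1\}$. In particular, $q:=\mathbb E_\nu e\ge1/3$.

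To bound the number of samples, let $h_0$ be a maximizer in (3), scaled down so that $\mathbb E_\nu h_0=\delta$. To bound the number of visits, let $h_0\equiv\delta$. In both cases, put $h=eh_0$ and $m=\mathbb E_\nu h\ge\delta/3$.

Each sample stores a uniform variable $U\in(0,1]$ in its label and its first block. Define

$$
\xi_I=\frac{\mathbf 1\{U\le h(I)^2\}}{m\,h(I)},
$$

with $\xi_I=0$ when $h(I)=0$. Then $\sum_I\nu(I)\mathbb E\xi_I=1$, and

$$
\mathbb E(\xi_I-e(I)/q)^2\le m^{-2}+9\le18/\delta^2 .
$$

Given functions $F$ and $R$ with $\|\nabla R\|\le B$, set

$$
\ell_I=\frac{e(I)}q(F-R)+\xi_IR. \tag{8}
$$

The objective of this instance is $F$, and

$$
\mathbb E\|\nabla\ell_I\|^2\le18\|\nabla F\|^2+36B^2/\delta^2. \tag{9}
$$

If $F$ and $R$ are $L'$-smooth, Assumption 4 holds with constant $8L'/\delta$. If $R$ is also linear, it holds with constant $3L'$.

Call a sample *informative* if $U\le h(M)^2$. Since $h$ is increasing, every available loss of an uninformative sample is a multiple of $F-R$. For the first choice of $h_0$, the expected number of informative samples is at most $n\delta^2/\kappa_\delta$. For the second, each visit is informative with conditional probability at most $\delta^2$.

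Under (6), the losses (8) vanish unless $1\in I$, and a split network realizes them as follows. Each $f_i$ writes a constant $1$ and its features into its own coordinates, and $f_1$ also writes its parameter $\theta$. From the average, a fusion model recovers $I$, $x_I$ and, when $1\in I$, the parameter $\theta$. It outputs (8), and we take $\ell(\hat y,y)=\hat y$.

**Step 2: a chain.** Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $u_1,\dots,u_J\in\mathbb R^d$ be unit vectors. For $\theta=(\theta_1,\dots,\theta_J)\in(\mathbb R^d)^J$, put $r_0=1$ and

$$
s_j=\sqrt{1+\|\theta_j\|^2},\qquad r_j=\langle u_j,\theta_j\rangle/s_j,\qquad\Sigma_j=\sum_{i\ge j}\psi(2r_i).
$$

Define

$$
\Phi=\frac{\|\theta\|^2}4-\sum_{j=1}^J\psi(r_{j-1})(1+r_j),\qquad \Psi=-\sum_{j=1}^J\psi(r_{j-1})(1+r_j)(1-\psi(\Sigma_j)).
$$

Clearly $\Phi(0)-\inf\Phi\le2J$. We need three further properties.

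*(i) For a universal $C_0\ge1$, both functions are $C_0$-smooth, and $\|\nabla\Psi\|\le C_0$.*

As a function of $r\in(-1,1)^J$, the sum in $\Phi$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries.

The $j$th term of $\Psi$ vanishes with all its derivatives unless $r_{j-1}>1/4$ and $\Sigma_j<1/2$. At most one $j$ meets both conditions, because $r_{j'-1}>1/4$ forces $\Sigma_j\ge1$ for all $j<j'$. Since $\psi\ge0$, we have $\psi'^2\le2\|\psi''\|_\infty\psi$. For the one relevant $j$, this gives

$$
\|\nabla_r\Sigma_j\|^2\le8\|\psi''\|_\infty\Sigma_j\le4\|\psi''\|_\infty .
$$

The Hessian of $\Sigma_j$ is diagonal and bounded. Hence $\Psi$ has bounded gradient and Hessian in $r$.

Finally, each $r_j$ depends only on $\theta_j$, with universally bounded gradient and Hessian. The chain rule proves (i).

*(ii) If $r_J\le1/2$, then $\|\nabla\Phi\|\ge1/8$.*

Let $j$ be the first index with $r_j\le1/2$, and write $r=r_j$ and $s=s_j$. Put $a=\psi(r_{j-1})+\psi'(r_j)(1+r_{j+1})\ge1$, omitting the second term if $j=J$. The block gradient is $D=\theta_j/2-a(u_j/s-r\theta_j/s^2)$, so

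$$
\langle u_j,D\rangle=\frac{rs}2-\frac{a(1-r^2)}s,\qquad\langle\theta_j,D\rangle=\frac{\|\theta_j\|^2}2-\frac{ar}{s^2}.
$$

There are three cases.

- If $r<-1/2$, the first expression is at most $-1/4$.
- If $|r|\le1/2$ and $s^2\le2a$, it is at most $s/4-3s/8\le-1/8$.
- If $|r|\le1/2$ and $s^2>2a$, then $\|\theta_j\|>1$. The second expression is at least $\|\theta_j\|^2/2-1/4\ge\|\theta_j\|/4$.

*(iii) Suppose that $r_j<1/8$ for all $j>i$ at some point. Near that point, $\Phi-\Psi$ is unchanged by setting $u_j=0$ for $j>i$. Both $\Phi$ and $\Psi$ are unchanged by setting $u_j=0$ for $j>i+1$.*

Indeed, $\psi(r_j)=\psi(2r_j)=\Sigma_j=0$ near that point for all $j>i$, both before and after the replacement.

**Step 3: parts (a) and (b).** Take $L'=L$ for (a) and $L'=\delta L/8$ for (b). Set

$$
\rho=\frac{16C_0\epsilon}{L'},\qquad J=\left\lfloor\frac{\Delta L'}{512C_0\epsilon^2}\right\rfloor,\qquad F(\theta)=16\epsilon\rho\,\Phi(\theta/\rho),\qquad R(\theta)=16\epsilon\rho\,\Psi(\theta/\rho).
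$$

Suppose that $J\ge1$, which holds in (a) when $c$ is small. Both functions are $L'$-smooth, the gap is at most $\Delta$, and we can take $B=16C_0\epsilon$. By Step 1 and (9), the required assumptions hold. Below, $r_j$ is evaluated at $\theta/\rho$.

Draw the $u_j$ independently and uniformly from the sphere, with $d=256J(nQ+1)$. Consider a simulated run with the same samples and the same random seed. If $i$ visits have been informative, counting the current one, the simulation answers with $u_j=0$ for all $j>i$.

Until the $j$th informative visit is answered, this run does not depend on $u_j$. Consider the points submitted up to that time, together with the output if there is no such visit. There are at most $nQ+1$ of them. By Chebyshev's inequality, each has $r_j\ge1/8$ with probability at most $64/d$. A union bound shows that, with probability at least $3/4$, all of them have $r_j<1/8$, simultaneously for every $j$.

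On this event, property (iii) and induction show that the simulated and true runs coincide. If the run also has fewer than $J$ informative visits, its output has $r_J<1/8$. Then $\|\nabla F(\hat\theta)\|\ge2\epsilon$ by (ii).

Suppose that the true run has at most $J/4$ informative visits in expectation. By Markov's inequality, both events then occur with probability at least $1/2$. Thus $\mathbb E\|\nabla F(\hat\theta)\|^2\ge2\epsilon^2$, and the method fails for some choice of the $u_j$.

By Step 1, accuracy $\epsilon$ therefore requires at least $\kappa_\delta J/(4\delta^2)$ samples and $J/(4\delta^2)$ expected visits. This proves (a), and it gives the first term of $E$ in (b). Step 4 gives the second term. If $J=0$ in (b), then $\Delta L=\mathcal O(\sigma\epsilon)$, and the second term alone suffices.

**Step 4: part (c).** For an unknown sign $\varsigma$, use (8) with

$$
F(\theta)=L\theta^2/6-2\epsilon\varsigma\theta,\qquad R(\theta)=-2\epsilon\varsigma\theta .
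$$

The gap is $6\epsilon^2/L\le\Delta$, and the PL constant is $L/3$. Step 1 gives Assumptions 2 and 4.

We encode $\varsigma$ in the features. For every $I$ with $U\le h(I)^2$, independently draw signs $(\varsigma_{Ik})_{k\in I}$, uniformly subject to having product $\varsigma$. Store $\varsigma_{Ik}$ in $x_k$. If $I=\varnothing$, store $\varsigma$ in the label. The loss $\ell_I$ involves $\varsigma$ only when $U\le h(I)^2$, so it is a known function of $(\theta,x_I,y)$.

The mask of an uninformative sample contains none of these sets $I$. Its observed signs are therefore independent and uniform, whatever $\varsigma$ is. We can thus couple the two instances so that they have the same masks and variables $U$, and so that all uninformative samples look identical.

If the expected number of informative samples seen is at most $1/2$, the two outputs agree with probability at least $1/2$. For a common output, the average of $F'(\hat\theta)^2$ over the two signs is at least $4\epsilon^2$. One of the instances then has expected error at least $2\epsilon^2$. Hence $n\ge\kappa_\delta/(2\delta^2)$ is necessary. The choice $h_0\equiv\delta$ shows that a single-pass method also needs $1/(2\delta^2)$ expected visits.

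In the fixed model, give sample $j$ the value $U=j/N$ and replace $h$ by $\sqrt{\lfloor Nh^2\rfloor/N}$. This function is increasing, and the moment identities for $\xi_I$ remain exact. The replacement lowers $h$ by at most $N^{-1/2}\le\epsilon/\sigma\le\delta/6$, so $m\ge\delta/6$. The last term of (9) becomes at most $360\epsilon^2/\delta^2\le\sigma^2$. The expected number of informative samples is at most $N\delta^2/\kappa_\delta$. The same coupling applies, and averaging over the stored signs yields a deterministic hard dataset. ∎

### B.7 Proof of Theorem 5

Let all samples be identical, and let $\theta^0=0$. Set $c_i=1$ for $i>0.33K$ and $c_i=-1$ otherwise. With $\varphi(\theta)=\log(1+e^\theta)$, define

$$
\ell_{kI}(\theta)=\mathbf 1\{1\in I\}\,c_{|I|}\,\varphi(\theta).
$$

This is a split network by the construction in Step 1 of B.6.

Under $\nu$, blocks are included independently with probability $1/3$. Hence $F=\bar c\varphi$, where $\bar c\to1/3$ as $K\to\infty$. Take $K$ large enough that $\bar c\ge1/4$. Assumptions 1, 2 and 4 then hold with unit constants, and $F'\ge1/8$ on $[0,\infty)$.

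Every observed loss is smooth with bounded gradient, uniformly over masks, and $\mathcal L=ZF\ge0$. The hypotheses behind (1) therefore hold with finite constants, for example with uniformly drawn batches of size one.

Consider a batch with mask $M$ of size $m$. For every $k\in M$ and $1\le i\le m$, LASER-VFL draws a set $S_{ki}\subseteq M$ of size $i$ that contains $k$. It gives this set the weight $\frac1i\binom{m-1}{i-1}=\frac1m\binom mi$. Its gradient estimate is $A\varphi'(\theta)$, where

$$
A=\sum_{k\in M}\sum_{i=1}^m\frac1m\binom mi c_i\,\mathbf 1\{1\in S_{ki}\}.
$$

We claim that $A\le0$ whenever $m\le0.65K$. This is immediate if $1\notin M$ or $m\le0.33K$. Otherwise, let $\tau=\Pr(\mathrm{Bin}(m,1/2)>0.33K)$. Hoeffding's inequality gives $\tau\le e^{-K/20000}$. Keeping only $k=1$ among the negative terms, we obtain

$$
A\le\frac{2^m}m\big(m\tau-(1-\tau-2^{-m})\big)<0
$$

for all large $K$.

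Again by Hoeffding's inequality, a mask has more than $0.65K$ blocks with probability at most $e^{-0.045K}$. Among at most $e^{K/25}$ masks, none does so with probability at least $1-e^{-K/200}$. On this event, the iterates never decrease, because $A\le0$ and $\varphi'>0$. Thus $F'(\theta^t)\ge1/8$ for all $t$. ∎
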